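# Gaussian CWY: an Exact Law for Products of Random Householder Reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compact WY (CWY) transform turns $L$ unconstrained vectors into an $N\times N$ orthogonal matrix. We determine which random matrix it produces when the vectors are independent standard Gaussians. For every $N$ and $L$, the rotation angles form a determinantal point process, and for $L\le N$ their density is an explicit product. The reason is that, given the final spectrum, the spectra of the partial products are uniformly distributed on a polytope. We deduce the exact density of Truncated CWY on the Stiefel manifold, and we prove a phase transition for the smallest rotation angle. When $L/N\to\tau\in(0,1)$, it tends to a positive constant with Tracy–Widom fluctuations. When $L=N$, it has order $N^{-3/2}$. When $L/N\to\tau>1$, it behaves as for a Haar matrix of the larger dimension $N/\mu$, where $\mu=\tanh(\tau\mu)>0$.

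## 1 INTRODUCTION

Likhosherstov et al. (2021) train orthogonal and Stiefel matrices by storing $L$ Householder vectors and multiplying the reflections with the CWY transform or its truncation, T-CWY. They draw Gaussian vectors for their timing comparison. For their long-memory benchmarks they instead build a matrix with a chosen spectrum and factor it into reflections, and they report that the copying task depends heavily on initialization.

This raises a simple question: *what do CWY and T-CWY sample when their parameters are Gaussian?* Two bodies of work come close to it:

- Reflections drawn from nested subspaces of decreasing dimension generate the Haar measure (Stewart, 1980). CWY gives all its vectors the full dimension.
- Identically distributed reflections approach the Haar measure after $\frac12N\log N$ steps (Porod, 1996). CWY is used with $L\le N$, long before that time.

We show that the problem is exactly solvable at every $L$.

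1. The rotation angles form **a determinantal process with an explicit density** (Theorem 1).
2. Gaussian T-CWY has **a closed-form density on the Stiefel manifold** (Theorem 2).
3. The smallest angle has **three regimes, of orders $1$, $N^{-3/2}$ and $N^{-1}$**, and we find the limit law in each (Theorem 3). The full parametrization $L=N$ is the critical point.
4. A product conditioned to return to the identity encodes **a uniformly random sorting network** (Theorem 4).

Appendix A states the published results that we use, and Appendix B contains the proofs.

## 2 RELATED WORK

### 2.1 CWY and Its Rotation Angles

Write $H(v)=I-2vv^\top/\|v\|_2^2$. The CWY identity (Joffrain et al., 2006) is
$$Q_L:=H(v^{(1)})\cdots H(v^{(L)})=I-US^{-1}U^\top .$$
Here $U$ has the normalized vectors as columns, and $S$ is the upper-triangular matrix with $S+S^\top=U^\top U$. For $M<N$, T-CWY returns the first $M$ columns of $Q_M$, a point of $\mathrm{St}(N,M)$.

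The non-real eigenvalues of $Q_L$ are $e^{\pm i\theta_j}$ with $\theta_j\in(0,\pi)$. We call the $\theta_j$ its *angles*. In the linear recurrence $h_t=Q_Lh_{t-1}$, an angle $\theta$ is an oscillation of period $2\pi/\theta$. The smallest angle therefore sets the longest finite time scale of the recurrence.

### 2.2 Random Reflections

**Mixing.** Diaconis and Shahshahani (1986) studied the walk $(Q_L)$, and Porod (1996) proved its cutoff by computing Fourier coefficients. Those coefficients determine the law of $Q_L$ as a series over all representations of $\mathcal O(N)$. To our knowledge, the closed form, the determinantal structure and the local limits below have not been obtained.

**Global spectra.** Cébron (2016) obtained limiting spectral measures for unitary processes with rank-one jumps, using free probability. Limits of this kind do not control individual extreme eigenvalues.

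### 2.3 Exactly Solvable Ensembles

**Rank-one perturbations.** Forrester and Rains (2006) analyze one multiplicative rank-one perturbation of a unitary matrix by the Dixon–Anderson method. Our one-step computation uses the same method.

**Cyclic Pólya ensembles.** The closest exact results are those of Kieburg et al. (2023). They construct determinantal ensembles on the complex unitary group that are closed under multiplication, including products of certain rank-one factors with random phases. Our factors are real and have a fixed spectrum.

**Interlacing patterns.** Conditionally uniform patterns are known for minors of invariant Hermitian and skew-symmetric matrices (Baryshnikov, 2001; Defosseux, 2010). Boalch's (2001) Poisson map from skew-symmetric to triangular matrices suggested that $S$ should have a similar structure. Our proofs do not use that map.

**Biorthogonal ensembles.** We use the framework of Muttalib (1995) and Borodin (1999). Lemma 1 follows the construction for ensembles generated by derivatives of one weight (Kuijlaars and Román, 2019).

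## 3 EXACT LAWS ON $\mathcal O(N)$ AND $\mathrm{St}(N,M)$

Throughout, $N\ge2$ and $v^{(1)},v^{(2)},\dots$ are independent standard Gaussian vectors in $\mathbb R^N$. We write $\Delta(x)=\prod_{i<j}|x_i-x_j|$, apply functions to vectors entrywise, and put $\phi_j=\pi-\theta_j$.

### 3.1 The Spectrum of CWY

Define
$$p_L=\begin{cases}N-L,&L\le N,\\ (L-N)\bmod 2,&L\ge N,\end{cases}\qquad q_L=L\bmod 2,\qquad n_L=\frac{N-p_L-q_L}2,$$
$$h_L(\theta)=\Delta(\cos\theta)\prod_{j=1}^{n_L}\sin^{p_L}\frac{\theta_j}2\,\cos^{q_L}\frac{\theta_j}2 .$$

A *pattern* is a sequence of increasing rows $\theta^{(l)}\in(0,\pi)^{n_l}$, $1\le l\le L$, subject to the following rule. Extend row $l$ by the point $0$ if $p_l>0$, and by the point $\pi$ if $q_l>0$. Then row $l+1$ has exactly one entry strictly between each two neighbors of the extended row. Patterns form a convex polytope.

Let $\mathcal P_L$ be the space of polynomials
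$$f\in\operatorname{span}\{(\pi-\theta)^k:\ 0\le k\le L-2,\ k\equiv L \ (\mathrm{mod}\ 2)\}$$
such that $f^{(k)}(0)=0$ for all nonnegative $k\in\{L-N-1,L-N-3,\dots\}$. For $L\le N$ there are no conditions at $0$.

**Theorem 1.** *Almost surely, $Q_l$ has the eigenvalues $1$ and $-1$ with multiplicities $p_l$ and $q_l$, and it has $n_l$ distinct angles $\theta^{(l)}$.*

*(a) The joint density of $(\theta^{(1)},\dots,\theta^{(L)})$ is proportional to $h_L(\theta^{(L)})$ on the polytope of patterns. In particular, the pattern is uniform given its last row.*

*(b) The space $\mathcal P_L$ has dimension $n_L$. For any basis $(f_i)$ of it, the angles of $Q_L$ have density proportional to $h_L(\theta)\,|\det[f_i(\theta_j)]|$. They form a determinantal point process.*

*(c) For $L\le N$, this density is proportional to*
$$\prod_{i<j}|\cos\phi_i-\cos\phi_j|\,|\phi_i^2-\phi_j^2|\ \prod_{j=1}^{\lfloor L/2\rfloor}\Big(\phi_j\sin\frac{\phi_j}2\Big)^{q_L}\cos^{N-L}\frac{\phi_j}2. \tag{1}$$

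Since $Q_LU=-US^{-1}S^\top$, formula (1) is also the eigenvalue law of $S^{-1}S^\top$, where $S$ is the triangular half of the random correlation matrix $U^\top U$.

### 3.2 Extension: the Density of T-CWY

For $\Omega\in\mathrm{St}(N,M)$, let $\Omega_1$ be its upper $M\times M$ block and put $Z=I-\Omega_1$. For almost every $\Omega$, the matrix $Z^{-1}Z^\top$ has $\lfloor M/2\rfloor$ pairs of eigenvalues $e^{\pm i\phi_j}$ with $\phi_j\in(0,\pi)$. Define
$$J(\phi)=\frac{\Delta(\phi^2)}{\Delta(\cos\phi)}\prod_j\Big(\frac{\phi_j}{\sin(\phi_j/2)}\Big)^{q_M}.$$

**Theorem 2.** *For $1\le M<N$, the density of Gaussian T-CWY with respect to the uniform measure on $\mathrm{St}(N,M)$ is proportional to*
$$\det(I-\Omega_1)^{-(N-M-1)/2}\ \frac{J(\phi)}{\prod_j\cos(\phi_j/2)} .$$

Apart from normalization, $N$ enters only through the power of the determinant.

### 3.3 The Slowest Rotation

Let $\theta_1$ be the smallest angle of $Q_L$. Put $\tau=L/N$ and $\nu=L-N$. For $\nu\ge0$, write $e_z(x)=\cos(zx-\pi\nu/2)$.

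**Theorem 3.** *Let $N\to\infty$.*

*(a) Suppose that $\tau\to\tau_0\in(0,1)$, and put*
$$\theta_*=2\arccos\sqrt\tau-2\sqrt{\tau(1-\tau)},\qquad \delta=2\tau^{-1/6}(1-\tau)^{5/6}N^{-2/3}.$$
*Then $(\theta_*-\theta_1)/\delta$ converges in distribution to the GUE Tracy–Widom law.*

*(b) Suppose that $\nu\ge0$ is fixed, and put $\sigma=\sqrt{N(N-1)(N-2)/24}$. Then $\sigma\theta_1$ converges in distribution to a random variable in $(0,\infty)$. Its tail function is $\det(I-K_\nu)_{(0,t)}$, where*
$$K_\nu(x,y)=\frac2\pi\int_0^\infty e_s(x)\,\operatorname*{Res}_{z=0}\Big[\Big(\frac zs\Big)^{\nu}e^{1/z^2-1/s^2}\,\frac{z\,e_z(y)}{s^2-z^2}\Big]ds .$$

*(c) Suppose that $\tau\to\tau_0\in(1,\infty)$ and that $\nu$ has fixed parity. Let $\mu\in(0,1)$ solve $\mu=\tanh(\tau_0\mu)$. Then*
$$\mathbb P\Big(\frac{N\theta_1}{2\mu}>t\Big)\to\det(I-K^{\sin})_{(0,t)},\qquad K^{\sin}(x,y)=\frac{\sin(x-y)}{\pi(x-y)}+(-1)^\nu\frac{\sin(x+y)}{\pi(x+y)} .$$

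With $\mu=1$, the limit in (c) is the classical one for a Haar matrix of the same determinant. In (a), the fluctuations are of unitary type although the matrix is real.

The exponent $3/2$ in (b) reflects the form of (1). Near $\theta=0$, the pair interaction behaves like $|\theta_i-\theta_j|\,|\theta_i^2-\theta_j^2|$, as in a Muttalib–Borodin ensemble.

### 3.4 Products That Return to the Identity

**Theorem 4.** *Let $4\le2r\le N$, and condition on $\|Q_{2r}-I\|_2\le\epsilon$. For $a,b\ge1$ with $a+b\le r$, place the angle $\theta_a^{(r+a-b)}$ in cell $(a,b)$, and replace these $\binom r2$ numbers by their ranks. As $\epsilon\to0$, the result converges in distribution to a uniformly random standard Young tableau of shape $(r-1,\dots,1)$.*

The bijection of Edelman and Greene (1987) maps this tableau to a uniformly random sorting network on $r$ wires.

## 4 EXAMPLES

### 4.1 Small Dimensions

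Independence gives $\mathbb E\operatorname{Tr}Q_L=N(1-2/N)^L$. This provides a separate check on Theorem 1. Integrating the trace against each density below gives the required value.

| $(N,L)$ | DENSITY, UP TO A CONSTANT | $\mathbb E\operatorname{Tr}Q_L$ |
|---|---|---|
| $(3,3)$ | $\phi\sin(\phi/2)$ | $1/9$ |
| $(3,4)$ | $(\pi^2-\phi^2)\cos(\phi/2)$ | $1/27$ |
| $(4,4)$ | $(\cos\phi_2-\cos\phi_1)(\phi_1^2-\phi_2^2)$ | $1/4$ |

### 4.2 Sizes Used in Practice

We evaluate the formulas of Theorem 3(a) at $N=1024$, for values of $L$ used by Likhosherstov et al. (2021) in translation.

| $L$ | GAP $\theta_*$ | FLUCTUATION SCALE $\delta$ | PERIOD $2\pi/\theta_*$ |
|---|---|---|---|
| 64 | 2.15 | 0.030 | 2.9 |
| 128 | 1.76 | 0.025 | 3.6 |
| 256 | 1.23 | 0.020 | 5.1 |
| 512 | 0.57 | 0.012 | 11.0 |

At these sizes, a Gaussian CWY matrix fixes $N-L$ directions and rotates all the others with short periods. At $L=1024$, the scale of the smallest angle is $1/\sigma\approx1.5\cdot10^{-4}$. The corresponding scale for a Haar matrix is $2/N\approx2\cdot10^{-3}$.

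## 5 CONCLUSION

Gaussian CWY is an exactly solvable random matrix ensemble, and T-CWY inherits an explicit density from it. Below $L=N$ the angles avoid an interval around zero, and at $L=N$ they come closer to zero than Haar angles do. The exact formulas hold for all $L$. Theorem 3 does not cover fixed $\nu<0$ or the crossover $1\ll|\nu|\ll N$, and we make no claim about the spectrum after training.

# Supplementary Materials

## A QUOTED RESULTS

**(A1) Dixon–Anderson density** (Anderson, 1991; Forrester, 2010, Chapter 4). Let $a_0>\dots>a_n$, and let $(w_i)$ be Dirichlet with parameters $s_i>0$. The $n$ zeros $y_k$ of $\sum_iw_i/(x-a_i)$ interlace the $a_i$ and have density
$$\frac{\Gamma(\sum_i s_i)}{\prod_i\Gamma(s_i)}\,\Delta(y)\prod_{i,k}|y_k-a_i|^{s_i-1}\prod_{i<j}|a_i-a_j|^{1-s_i-s_j}.$$

**(A2) Biorthogonal ensembles** (Borodin, 1999). Points with density proportional to $\det[f_i(x_j)]\det[g_i(x_j)]$ form a determinantal process. If the two bases satisfy $\int f_ig_j=\delta_{ij}$, its kernel is $K(x,y)=\sum_if_i(x)g_i(y)$. An interval $\mathcal J$ contains no point with probability
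$$\det(I-K)_{\mathcal J}:=\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{\mathcal J^k}\det[K(x_i,x_j)]\,dx .$$
Multiplying $K$ by $c(x)/c(y)$ does not change this series. By Hadamard's inequality, the series passes to the limit whenever the kernels converge pointwise and are bounded by a fixed integrable function of $x$.

**(A3) Tracy–Widom law** (Tracy and Widom, 1994). Its distribution function is $\det(I-K_{\rm Ai})_{(t,\infty)}$, where
$$K_{\rm Ai}(\xi,\eta)=\frac1{(2\pi i)^2}\iint\frac{e^{\zeta^3/3-\eta\zeta}}{e^{\omega^3/3-\xi\omega}}\,\frac{d\zeta\,d\omega}{\zeta-\omega}.$$
Both contours run upward, with $\zeta$ to the right of $\omega$. Their asymptotic directions are $\pm\pi/3$ for $\zeta$ and $\pm2\pi/3$ for $\omega$.

**(A4) Weyl's formula** (Forrester, 2010, Chapter 2). The angles of a Haar matrix in $\mathcal O(M)$ with determinant $(-1)^M$ have density proportional to $\Delta(\cos\theta)^2\prod_j\cos^{2q_M}(\theta_j/2)$.

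**(A5) Log-concavity** (Prékopa, 1973). Integrating out variables of a log-concave function leaves a log-concave function.

## B PROOFS

### B.1 Theorem 1

**Multiplicities and part (a).** We use induction from $Q_0=I$. Condition on the first $l$ vectors, and write $Q=Q_l$, $p=p_l$, $q=q_l$. Primes refer to step $l+1$, so $p'=|p-1|$ and $q'=|q-1|$.

Let $a_0>\dots>a_{n'}$ be the cosines of the extended row $l$. They correspond to orthogonal invariant subspaces of $Q$ of dimensions $p,2,\dots,2,q$, with zero dimensions omitted. Let $u$ be the next normalized vector, and let $w_i$ be the squared lengths of its projections onto these subspaces. Then $(w_i)$ is Dirichlet with parameters $p/2,1,\dots,1,q/2$.

Put $x=(z+1/z)/2$. The matrix determinant lemma gives
$$\frac{\det(zI-QH(u))}{\det(zI-Q)}=u^\top(zI+Q)(zI-Q)^{-1}u=\frac{z^2-1}{2z}\sum_i\frac{w_i}{x-a_i}.$$
At $z=1$, the right side has a simple pole if $p>0$ and a simple zero if $p=0$. The same holds at $z=-1$ with $q$. This gives the new multiplicities. The cosines $y_k$ of the new angles are the $n'$ zeros of the sum, so the rows obey the pattern rule.

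By (A1), the $y_k$ have density
$$c\,\frac{\Delta(y)\prod_k(1-y_k)^{p/2-1}(1+y_k)^{q/2-1}}{h_l(\theta^{(l)})},$$
where $c$ depends only on $N$ and $l$. The factors $1-y_k$ are omitted if $p=0$, and the factors $1+y_k$ are omitted if $q=0$.

Passing from cosines to angles multiplies this by $\prod_k(1-y_k)^{1/2}(1+y_k)^{1/2}$. In every case the exponents become $p'/2$ and $q'/2$. The transition density is therefore a constant multiple of
$$h_{l+1}(\theta^{(l+1)})\big/h_l(\theta^{(l)}).$$
The product over $l$ telescopes, which proves (a).

**Part (b).** Let $V_L(\theta)$ be the volume of the set of patterns with last row $\theta$. We prove by induction that $\dim\mathcal P_L=n_L$ and that $V_L$ is a nonzero constant times $\det[f_i(\theta_j)]$. For $L=1$, the row and the determinant are empty. The definition of $\mathcal P_L$ gives
$$\mathcal P_{L+1}=\{F:\ F'\in\mathcal P_L,\quad F(0)=0\text{ if }p_L=0,\quad F(\pi)=0\text{ if }q_L=0\}. \tag{2}$$

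Fix row $L+1$. Add to it the point $0$ if $p_L=0$, and the point $\pi$ if $q_L=0$. This yields points $t_0<\dots<t_n$ with $n=n_L$, and row $L$ ranges over $\prod_j(t_{j-1},t_j)$. Put $F_0=1$ and choose $F_i$ with $F_i'=f_i$. Then
$$\int\det[f_i(\theta_j)]\,d\theta=\det[F_i(t_j)-F_i(t_{j-1})]_{i,j=1}^n=\det[F_i(t_j)]_{i,j=0}^n .$$

This determinant is nonzero, because it is proportional to a positive volume. Hence the evaluations at the added endpoints are linearly independent on the span of the $F_i$. Change the basis so that the corresponding columns become distinct unit vectors. By (2), the remaining minor is the determinant of a basis of $\mathcal P_{L+1}$. This completes the induction.

By (a), the density of the last row is proportional to $h_LV_L$. By Vandermonde's formula, $h_L$ is proportional on increasing rows to $\det[g_i(\theta_j)]$, for any basis $(g_i)$ of
$$\mathcal T_L=\{\sin^{p_L}(\theta/2)\cos^{q_L}(\theta/2)\,P(\cos\theta):\ \deg P<n_L\}.$$
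So (A2) applies.

**Part (c).** For $L\le N$, use the basis $\phi^{q_L},\phi^{q_L+2},\dots,\phi^{L-2}$ of $\mathcal P_L$. Its determinant is $\pm\Delta(\phi^2)\prod_j\phi_j^{q_L}$. ∎

### B.2 Theorem 2

We write both measures in Cayley coordinates (compare Jauch et al., 2020). Let $E=[I\ \ 0]^\top$. When $Z$ is invertible, write
$$\Omega=E-YZ,\qquad Y=\begin{bmatrix}I\\T\end{bmatrix},\qquad C=Y^\top Y,\qquad G=\det C .$$

**The uniform measure.** Up to a constant, it is the fiber measure $\delta_0(\Omega^\top\Omega-I)\,d\Omega$, because that measure is invariant under $\mathcal O(N)$. With $W=Z^{-1}$,
$$d\Omega=|\det Z|^{N-M}dT\,dZ=|\det Z|^{N+M}dT\,dW,\qquad \Omega^\top\Omega-I=Z^\top(C-W-W^\top)Z .$$
Congruence by $Z$ has Jacobian $|\det Z|^{M+1}$ on symmetric matrices. So the fiber measure is proportional to $|\det Z|^{N-1}dT\,d(W-W^\top)$.

On the fiber, $W=\frac12C^{1/2}(I+A)C^{1/2}$ with $A$ skew-symmetric. Put $D=\det(I+A)$, so that $\det Z=2^M/(GD)$. Congruence by $C^{1/2}$ has Jacobian $G^{(M-1)/2}$ on skew-symmetric matrices. Hence the uniform measure is proportional to
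$$G^{(M-1)/2}(GD)^{-(N-1)}\,dT\,dA. \tag{3}$$
The omitted set $\det Z=0$ is a proper analytic subset of a connected manifold, so it is null.

For square matrices there is no $T$. The same calculation then shows that the Haar measure on $\{R\in\mathcal O(M):\det R=(-1)^M\}$ is proportional to $D^{-(M-1)}dA$, in the coordinates $I-R=2(I+A)^{-1}$.

**The T-CWY measure.** The law of $Q_M$ is invariant under orthogonal conjugation. Thus the range of $I-Q_M$ is a uniform $M$-dimensional subspace. Writing it as the range of $Y$ gives $T$ the matrix Cauchy density, proportional to $G^{-N/2}$.

Let $X=YC^{-1/2}$. Then $Q_M=I-X(I-R)X^\top$, where $R\in\mathcal O(M)$ is independent of $T$, has a conjugation-invariant law, and has the same angles as $Q_M$. Dividing (1) by (A4), we find that $R$ has density proportional to $J(\phi)\prod_j\cos^{N-M}(\phi_j/2)$ relative to the Haar measure.

Write $I-R=2(I+A)^{-1}$. Then $D=\prod_j\cos^{-2}(\phi_j/2)$, and
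$$Q_ME=E-YZ,\qquad Z=2C^{-1/2}(I+A)^{-1}C^{-1/2}.$$
So $(T,A)$ are the coordinates used in (3), and $Z^{-1}Z^\top$ is similar to $-R^{-1}$, whose angles are the $\phi_j$. The density of $(T,A)$ is proportional to
$$G^{-N/2}D^{-(M-1)-(N-M)/2}J(\phi).$$
Dividing by (3) gives $(GD)^{(N-M-1)/2}D^{1/2}J(\phi)$, which is the claimed expression. ∎

### B.3 Theorem 3

**Outline.** Lemmas 1 and 2 construct dual bases of $\mathcal P_L$ and $\mathcal T_L$ on the two sides of the transition. Part (a) follows from Lemma 1 by steepest descent. Parts (b) and (c) follow from Lemma 2 by choosing the radius of a circle.

Let $g$ be the probability density proportional to $\cos^{N-2}(\phi/2)$ on $[-\pi,\pi]$, extended by zero. Cauchy's beta integral gives
$$m(z):=\int e^{z\phi}g(\phi)\,d\phi=\frac{\Gamma(N/2)^2}{\Gamma(N/2+iz)\,\Gamma(N/2-iz)} .$$

**Lemma 1.** *For $L\le N-3$, the points $\phi_j$ have the kernel*
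$$K(x,y)=\frac1{(2\pi i)^2}\int dz\oint dw\ \frac{2w}{z^2-w^2}\,\frac{z^Lm(z)e^{-zy}}{w^Lm(w)e^{-wx}} .$$
*The $w$-contour winds once around $0$ and avoids the slits $\pm i[N/2,\infty)$. The $z$-contour is an upward vertical line with $\operatorname{Re}z>\max|\operatorname{Re}w|$.*

*Proof.* Let $\mathcal I=\{q_L,q_L+2,\dots,L-2\}$, and define $P_k$ by $e^{w\phi}/m(w)=\sum_kP_k(\phi)w^k$. Since $m$ is even, $P_k$ has degree $k$ and the parity of $k$. Thus $P_k\in\mathcal P_L$ for $k\in\mathcal I$. Differentiating $\cos^{N-2}(\phi/2)$ shows that $g^{(k)}\in\mathcal T_L$ for $k\in\mathcal I$.

Integration by parts gives $\int e^{w\phi}(-1)^kg^{(k)}d\phi=w^km(w)$. Hence $\int_{-\pi}^\pi P_j\,(-1)^kg^{(k)}d\phi=\delta_{jk}$. For $j,k\in\mathcal I$ the integrand is even, so
$$K(x,y)=2\sum_{k\in\mathcal I}P_k(x)(-1)^kg^{(k)}(y).$$

Express $P_k$ by Cauchy's formula and $(-1)^kg^{(k)}$ by Fourier inversion. The latter converges absolutely because $m(z)=O(|z|^{1-N})$ in vertical strips. Then use
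$$\sum_{k\in\mathcal I}\frac{z^k}{w^{k+1}}=\frac w{z^2-w^2}\Big[\Big(\frac zw\Big)^L-\Big(\frac zw\Big)^{q_L}\Big].$$
The second term contributes nothing, because its integrand is holomorphic inside the $w$-contour. ∎

**Proof of part (a).** Put $\alpha=N/2$, $\phi_*=\pi-\theta_*$ and $s_*=\sqrt{\tau/(1-\tau)}$. Define
$$\Phi(s)=\phi_*s-2\tau\log s-2s\arctan s+\log(1+s^2).$$
The remainder in Stirling's formula for $\log\Gamma(z)$ is $O(1/\operatorname{dist}(z,(-\infty,0]))$. Therefore
$$s^Lm(\alpha s)e^{-\alpha s\phi_*}=\sqrt{1+s^2}\,e^{-\alpha\Phi(s)}\big(1+O(1/N)\big), \tag{4}$$
uniformly for $s$ bounded away from the slits $\pm i[1,\infty)$. Since $\Phi'(s)=\phi_*-2\tau/s-2\arctan s$,
$$\Phi'(s_*)=\Phi''(s_*)=0,\qquad\Phi'''(s_*)=-4\tau^{-1/2}(1-\tau)^{5/2}=-\frac2{\alpha^2\delta^3}. \tag{5}$$
Let $\psi=\operatorname{Re}\Phi-\Phi(s_*)$. Fix $\epsilon>0$ so small that the cubic term dominates within distance $\epsilon$ of $s_*$. In Lemma 1, substitute $z=\alpha u$ and $w=\alpha s$.

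*The $u$-contour.* For $\operatorname{Re}s\ge s_*$ and $b=\operatorname{Im}s>0$,
$$\frac{\partial\psi}{\partial b}=\operatorname{artanh}\frac{2b}{1+|s|^2}-\frac{2\tau b}{|s|^2}>2b\Big(\frac1{1+|s|^2}-\frac\tau{|s|^2}\Big)\ge0. \tag{6}$$
Also, $\psi=2(1-\tau)\log|s|+O(1)$ at infinity in vertical strips. Let the contour leave $s_*$ along segments of length $\epsilon$ in the directions $\pm\pi/3$ and then continue vertically. On the vertical parts, $\psi$ is bounded below by a positive constant and grows logarithmically.

*The $s$-contour.* First take $\tau=\tau_0$. The function $\psi$ is harmonic in
$$\Sigma=\{0<\operatorname{Re}s<s_*,\ \operatorname{Im}s>0\}$$
and extends continuously to $\overline\Sigma\setminus\{0\}$. It tends to $+\infty$ at $0$ and at infinity. It is nonnegative on the right side of $\Sigma$ by (6). It is nonnegative on the bottom side because $\Phi'<0$ on $(0,s_*)$.

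Let $s_1=s_*+\epsilon e^{2\pi i/3}$, so that $\psi(s_1)<0$. Apply the minimum principle to the component of $\Sigma\cap\{\psi<0\}$ that contains $s_1$. Its boundary must contain a point $ib_0$ with $b_0>0$ and $\psi(ib_0)<0$. For $b>1$,
$$\frac d{db}\psi(ib)=\log\frac{b+1}{b-1}-\frac{2\tau}b>0 .$$
So if $b_0\ge1$, we can move down alongside the imaginary axis, past $i$, while keeping $\psi<0$. In either case we obtain a polygonal path from $s_1$ to some $ib_1$ with $0<b_1<1$. It lies in $\Sigma$ except for its endpoint, and $\psi<0$ on it.

Join $s_*$ to $s_1$ by a segment, and reflect the whole path in both axes. We have $\psi(\bar s)=\psi(s)$ and $\psi(-\bar s)=\psi(s)-2\phi_*\operatorname{Re}s$. Hence $\psi\le-c<0$ on the resulting closed contour, apart from the two segments at $s_*$. For $\tau$ near $\tau_0$, move those segments with $s_*$ and reconnect their ends. The strict inequality persists by compactness.

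*The limit.* Put
$$s=s_*+\frac\omega{\alpha\delta},\quad u=s_*+\frac\zeta{\alpha\delta},\quad x=\phi_*+\delta\xi,\quad y=\phi_*+\delta\eta .$$
Cut the corners at $s_*$ by vertical segments, so that $\operatorname{Re}\omega\le-1$ and $\operatorname{Re}\zeta\ge1$ everywhere. Cut the corner at $-s_*$ symmetrically. These contours are admissible deformations of those in Lemma 1. For $\xi,\eta\ge t$,
$$|e^{\xi\omega-\eta\zeta}|\le e^{2t-\xi-\eta}\,e^{|t|(|\operatorname{Re}\omega|+|\operatorname{Re}\zeta|)} .$$

On the segments near $s_*$, (5) gives $|e^{\alpha(\Phi(s)-\Phi(u))}|\le Ce^{-c|\omega|^3-c|\zeta|^3}$, and the exponent converges pointwise to $(\zeta^3-\omega^3)/3$. The other parts of the contours contribute at most $e^{-\xi-\eta}e^{-cN+O(N^{1/3})}$. By (4) and dominated convergence,
$$\delta\,e^{-\alpha s_*(x-y)}K(x,y)\to K_{\rm Ai}(\xi,\eta),$$
and the left side is bounded by $C_te^{-\xi-\eta}$. The event $(\theta_*-\theta_1)/\delta\le t$ says that no $\phi_j$ exceeds $\phi_*+\delta t$. Now (A2) and (A3) prove (a). ∎

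For $L\ge N\ge3$, define
$$\Lambda=(N/2+\mathbb Z)\cap(0,\infty),\qquad\Lambda_0=\Lambda\cap(0,N/2),\qquad B(z)=z^{-\nu}\prod_{\rho\in\Lambda_0}\Big(1-\frac{\rho^2}{z^2}\Big).$$
Let $\chi=1$ if $N$ and $L$ are both even, and $\chi=0$ otherwise.

**Lemma 2.** *The angles of $Q_L$ have the kernel*
$$K(x,y)=\frac\chi\pi+\frac2\pi\sum_{\lambda\in\Lambda}e_\lambda(x)F(\lambda,y),$$
*where, for any $R>N/2-1$ with $R\ne\lambda$,*
$$F(\lambda,y)=\mathbf 1_{\lambda<R}\,e_\lambda(y)+\frac1{2\pi i}\oint_{|z|=R}\frac{B(\lambda)}{B(z)}\,\frac{z\,e_z(y)}{\lambda^2-z^2}\,dz. \tag{7}$$

*Proof.* The functions $e_\lambda$, $\lambda\in\Lambda$, have squared norm $\pi/2$ in $L^2(0,\pi)$. Together with the constant when $\chi=1$, they form one of the four classical orthogonal sine or cosine bases. The space $\mathcal T_L$ is spanned by the members of frequency below $N/2$. In particular $n_L=d+\chi$, where $d=|\Lambda_0|=\lfloor(N-1)/2\rfloor$.

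For $f\in\mathcal P_L$, repeated integration by parts gives
$$\int_0^\pi fe_\lambda=\sum_{k=0}^{L-2}\frac{(-1)^k}{\lambda^{k+1}}\Big[f^{(k)}(\theta)\cos\Big(\lambda\theta-\frac{\pi(\nu+k+1)}2\Big)\Big]_0^\pi .$$
At $\pi$, the derivative vanishes unless $k\equiv L\pmod 2$, and in that case the cosine vanishes. At $0$, the cosine vanishes unless $k+1\equiv\nu\pmod 2$, and in that case the derivative vanishes for $k<\nu$. Therefore
$$\int_0^\pi fe_\lambda=\sum_{j=1}^dc_j(f)\,\lambda^{-\nu-2j}.$$

If $\chi=1$, then $\mathcal P_L$ contains the constants, and we restrict to its mean-zero subspace. The map $f\mapsto(c_j(f))\in\mathbb R^d$ is then injective by completeness of the basis, and bijective by dimension. So for each $a\in\Lambda_0$ there is such an $f_a$ with
$$\int_0^\pi f_ae_\lambda=r_a(\lambda):=\frac{2aB(\lambda)}{(\lambda^2-a^2)B'(a)} .$$

Since $r_a(\rho)=\delta_{a\rho}$ on $\Lambda_0$, the $f_a$ are dual to the $e_a$. When $\chi=1$, the pair $1/\pi$ and $1$ completes the dual bases. The Fourier series of $f_a$ converges absolutely, so (A2) gives the stated kernel with $F(\lambda,y)=\sum_ar_a(\lambda)e_a(y)$.

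For $\lambda\in\Lambda_0$, (7) holds because $B(\lambda)=0$. Otherwise, the residues in (7) at $\pm a$ sum to $r_a(\lambda)e_a(y)$, and those at $\pm\lambda$ sum to $-e_\lambda(y)$. ∎

**Proof of part (b).** We have $\sum_{\rho\in\Lambda_0}\rho^2=\sigma^2$ and $\max\rho=o(\sigma)$. Hence
$$\sigma^\nu B(\sigma z)\to B_\infty(z):=z^{-\nu}e^{-1/z^2}$$
locally uniformly for $z\ne0$. Also, $0\le\sigma^\nu B(\lambda)\le B_\infty(\lambda/\sigma)$ for every $\lambda\in\Lambda$.

Use (7) with $R=2\sigma$ when $\lambda\le\sigma$, and with $R=\sigma/2$ when $\lambda>\sigma$. Put $p=\nu\bmod2$. For $0\le y\le t$, this gives
$$|F(\lambda,y/\sigma)|\le C_t\,y^p\,(1+\lambda/\sigma)^{-\nu-2}. \tag{8}$$
It also shows that $F(\lambda,y/\sigma)$ tends to the residue in the definition of $K_\nu$ whenever $\lambda/\sigma\to s>0$. The sum in Lemma 2 is thus a dominated Riemann sum, and $\sigma^{-1}K(x/\sigma,y/\sigma)\to K_\nu(x,y)$ boundedly on $[0,t]^2$. By (A2),
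$$\mathbb P(\sigma\theta_1>t)\to\Psi(t):=\det(I-K_\nu)_{(0,t)} .$$
The function $\Psi$ is continuous and $\Psi(0)=1$. It remains to show that no mass escapes to infinity.

By (8), we may let $x,y\to0$ under the integral defining $K_\nu$. Computing the residue gives
$$\frac{K_\nu(x,y)}{(xy)^p}\to c_\nu:=\frac2\pi\int_0^\infty s^{2p}e^{-1/s^2}\sum_{j>(\nu+p)/2}\frac{s^{-2j}}{j!}\,ds>0 .$$
The Fredholm series then gives $1-\Psi(t)\sim c_\nu t^{2p+1}/(2p+1)$ as $t\to0$. So $\Psi(t_0)<1$ for some $t_0>0$.

The density in Theorem 1(a) is log-concave on a convex polytope, because
$$\cos\theta_i-\cos\theta_j=2\sin\frac{\theta_i+\theta_j}2\,\sin\frac{\theta_j-\theta_i}2 .$$
By (A5), $t\mapsto\mathbb P(\theta_1>t)$ is log-concave, and it equals $1$ at $t=0$. Hence $\Psi(kt_0)\le\Psi(t_0)^k\to0$ as $k\to\infty$. ∎

**Proof of part (c).** Put $\beta(v)=\log B(e^v)$ for $\lambda=e^v>N/2-1$. Then
$$\beta'=-\nu+\sum_{\rho\in\Lambda_0}\frac{2\rho^2}{\lambda^2-\rho^2},\qquad\beta''=-\sum_{\rho\in\Lambda_0}\frac{4\rho^2\lambda^2}{(\lambda^2-\rho^2)^2}\le-\frac{4\sigma^2}{\lambda^2}.$$
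So $B$ has a unique maximizer $\lambda_*$ on this half-line. At $\lambda=N/(2w)$ with $w\in(0,1)$ fixed, a Riemann sum gives
$$\beta'/N\to\operatorname{artanh}(w)/w-\tau_0 .$$
This limit is strictly increasing in $w$ and vanishes at $w=\mu$. Thus $\lambda_*\sim N/(2\mu)$.

For $N/2\le\lambda\le2\lambda_*$, we have $\beta''\le-cN$, and hence $B(\lambda)/B(\lambda_*)\le e^{-c'(\lambda-\lambda_*)^2/N}$. For larger $\lambda$, concavity gives $B(\lambda)/B(\lambda_*)\le(\lambda/\lambda_*)^{-c'N}$. Consequently,
$$\sum_{\lambda\in\Lambda}B(\lambda)=O(\sqrt N)\,B(\lambda_*).$$

Choose $R\in\Lambda+\frac12$ within distance $1$ of $\lambda_*$. There $\beta''=O(N)$, so $B(R)\sim B(\lambda_*)$. On the circle $|z|=R$, we have $|B(z)|\ge B(R)$ factor by factor, and $|e_z(y/R)|\le e^t$ for $0\le y\le t$. Since $|\lambda-R|\ge\frac12$,
$$\oint_{|z|=R}\frac{|z|\,|dz|}{|\lambda^2-z^2|}=O(\log N)$$
uniformly in $\lambda\in\Lambda$. Lemma 2 now gives, uniformly on $[0,t]^2$,
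$$\frac1RK\Big(\frac xR,\frac yR\Big)=\frac2{\pi R}\sum_{\lambda<R}e_{\lambda/R}(x)\,e_{\lambda/R}(y)+O\Big(\frac{\log N}{\sqrt N}\Big)\to\frac2\pi\int_0^1e_s(x)e_s(y)\,ds .$$
The last expression is $K^{\sin}(x,y)$. Since $R\sim N/(2\mu)$ and the limiting determinant is continuous in $t$, (A2) proves (c). ∎

### B.4 Theorem 4

Write $x_{a,k}=\theta_a^{(a+k)}$ for $1\le a\le k$ and $a+k\le2r$. Since $2r\le N$, the pattern rule reads
$$x_{a,k+1}<x_{a,k}<x_{a+1,k}$$
wherever the entries exist, with all entries in $(0,\pi)$.

The conditioning says that the last row is at most $\epsilon'=2\arcsin(\epsilon/2)$. It forces $x_{a,k}\le x_{2r-k,k}\le\epsilon'$ for all $k\ge r$. Fix these entries. By Theorem 1(a), the remaining entries, those with $k\le r-1$, are uniform subject to the inequalities among themselves and the lower bounds $x_{a,r-1}>x_{a,r}$.

These lower bounds tend to zero uniformly as $\epsilon\to0$. So the remaining entries converge in total variation to the uniform law on the polytope defined by their mutual inequalities.

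Put $b=r-k$. The inequalities then say that the entries increase along the rows and columns of the staircase $a+b\le r$. Each standard tableau of this shape corresponds to one ordering of the entries, and all these orderings are simplices of equal volume. The limiting tableau is therefore uniform. ∎
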